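# Active-PLANE: The Exact Sample Complexity and Error Exponent of Actively Learning Bounded-Degree Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner of a graphical model chooses which nodes to observe in each sample and pays for every observed node. Zhang, Tandon, and Tan showed that this freedom improves the error exponent for homogeneous Ising trees, but gave no converse. We find the fundamental limit, with its exact constant, for the standard Gaussian and Ising classes on arbitrary graphs of bounded degree. Consider Gaussian models on $p$ nodes with degree at most $d$, partial correlations of magnitude at least $\alpha\le 1/\sqrt2$ on the edges, and any condition number. The least budget per node that gives error probability $\delta$ is asymptotic to the root $n$ of
$$\operatorname{arcosh}\big(p^{1/n}\big)+\operatorname{arcosh}\big((p/\delta)^{1/n}\big)=\operatorname{artanh}\alpha ,$$
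whenever this root exceeds $C_d\log p$. Consequently, the optimal error exponent tends to $-\frac12\log(1-\alpha^2)$, at least $3.68$ times that of any passive learner. For Ising models at any temperature, we find the optimal error exponent and, for weak edges, the exact sample complexity at every confidence level. One algorithm with two rounds of sampling attains all these limits. The converses allow arbitrary adaptivity.

## 1 Introduction

Graphical model selection asks for the conditional independence graph of a random vector. Classical methods, beginning with that of Chow and Liu [3], are *passive*: they receive $n$ complete samples. In a sensor network, however, each coordinate has a price. An *active* learner spends the same $np$ scalar measurements on subsets of nodes that it chooses as the data arrive.

How much is this freedom worth? Scarlett and Cevher [14] proved minimax lower bounds for active learners that have the same order as the passive bounds then known. Zhang, Tandon, and Tan [19] showed that constants can nevertheless improve. For homogeneous Ising trees with correlation at least $0.8$, their algorithm Active-LATHE multiplies the error exponent by at least $1.4$. They asked for an impossibility result and suggested that their principle should apply more widely.

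When the degree is bounded, measuring the worst-case value of activity thus requires matching constants. We obtain them for graphs that may have cycles and unequal, unknown edge weights.

### 1.1 Main Contributions

* **Gaussian models (Theorem 1).** We determine the tradeoff between budget, dimension, and confidence. Put $z=\operatorname{artanh}\alpha$, $R=(\log p)/n$, and $E=\log(1/\delta)/n$. For $R$ below a constant that depends only on $d$, the optimal tradeoff is
$$E=\log\cosh\big(z-\operatorname{arcosh}e^{R}\big)-R,\qquad R\le\log\cosh(z/2).$$
For all sufficiently small $\alpha$, this covers the whole curve, from the error exponent at $R=0$ to the exact recovery threshold at $E=0$.
* **Ising models (Theorem 2).** We show that the optimal exponent is the smallest divergence between a two-node model with an edge and one without. When the minimum coupling tends to zero, we find the sample complexity for every $\delta$. No correlation decay is assumed.
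* **Two rounds suffice.** These limits are attained by Active-PLANE (for PLAusible NEighborhoods), which adapts only once.

The results are minimax and information-theoretic. The algorithm knows the parameters that define the class, and we do not claim that it is computationally efficient.

### 1.2 Why does Active-PLANE work?

The following heuristic explains the formula. Measure sample correlations on Fisher's scale $\operatorname{artanh}$. A deviation of size $t$ then has probability about $e^{-n\log\cosh t}$.

Each node has about $p$ non-neighbors, so almost every node has a spurious correlation at the level $t$ given by $n\log\cosh t=\log p$. Ambiguous pairs above this level touch only $o(p)$ nodes and can be re-examined at negligible cost. Re-examining pairs below it would require sampling every node again. The learner therefore fails when one of the roughly $p$ true edges drops from $z$ to $t$. This has probability $\delta$ when $n\log\cosh(z-t)=\log(p/\delta)$.

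A proof faces two obstacles. First, testing a pair requires conditioning on its unknown neighbors, and a union bound over them changes the leading constant. We show that each extra conditioning node costs only $R$ on Fisher's scale, whereas $t\approx\sqrt{2R}$. A three-node argument then removes even this loss. Second, the converse must cover learners that stop sampling a node whenever they wish. We plant a correlation that no such learner can locate, and then change it into a true edge.

### 1.3 Related Works

Error exponents for the Chow–Liu algorithm were derived by Tan, Anandkumar, Tong, and Willsky [15]. The classes studied here are those of Wang, Wainwright, and Ramchandran [17] and Misra, Vuffray, and Lokhov [11] in the Gaussian case, and of Klivans and Meka [9] in the Ising case; see also Santhanam and Wainwright [13]. These works on general graphs concern passive learning and do not give matching constants.

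Active model selection was studied by Vats, Nowak, and Baraniuk [16] and by Dasarathy, Singh, Balcan, and Park [6]. The closest works to ours are [19], whose division into a global and a local phase we adopt, and [14]. For general fixed-budget tests with controlled sensing, Nitinawarat, Atia, and Veeravalli [12] give upper and lower bounds on the exponent. For independent coordinates, thresholds involving a sum of two square roots appear in [2], and adaptive sampling is analyzed in [10].

We borrow several ideas. Our confidence set is built from Hoeffding's divergence test [7], and we resample its region of disagreement, as in Cohn, Atlas, and Ladner [4]. Jog and Loh [8] identified $-\frac12\log(1-\alpha^2)$ as the divergence caused by a missing Gaussian edge; Lemma 3(a) and (b) are variants of their bound. Our converse combines the auxiliary distribution of sphere-packing proofs with a martingale version of soft covering [18].

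### 1.4 Paper Outline

Section 2 defines the problem. Section 3 gives the algorithm and the theorems, and Section 4 evaluates the gain. Section 5 derives the theorems from seven lemmas. Section 6 discusses what remains open, and Section 7 proves the lemmas.

## 2 Preliminaries and problem statement

Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. A model $P$ on the node set $[p]$ has edge set $G(P)$ and marginals $P_U$. We write $N_P[A]$ and $B_P[A]$ for the sets of nodes within distance $1$ and $2$ of $A$ in $G(P)$. Braces around single nodes are often omitted.

Let $\psi(x)=\operatorname{arcosh}(e^x)$ be the inverse of $\log\cosh$ on $[0,\infty)$. It is concave, $\psi(x)-x$ is increasing, and
$$\psi(x)\ge\sqrt{2x},\qquad \psi(x)=\sqrt{2x}\,(1+O(x))\ \text{ as }x\to0,\qquad \psi(sx)\le\sqrt s\,\psi(x)\ \text{ for }0\le s\le1. \tag{1}$$

### 2.1 System Model

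Fix an integer $d\ge1$. All graphs have maximum degree at most $d$.

The **Gaussian class** consists of the laws $\mathcal N(0,\Theta^{-1})$, $\Theta\succ0$, whose partial correlations $\theta_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ are either zero or at least $\alpha$ in magnitude. We put $z=\operatorname{artanh}\alpha$.

The **Ising class** of width $\lambda$ consists of the laws
$$P(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^p,$$
such that $|h_i|+\sum_j|\theta_{ij}|\le\lambda$ for all $i$, and each $\theta_{ij}$ is either zero or at least $\alpha$ in magnitude.

In both classes, $G(P)=\{e:\theta_e\ne0\}$. We set $\sigma=1$ for the Gaussian class and $\sigma=\cosh^2\lambda$ for the Ising class.

**Assumption 1.** We have $0<\alpha\le1/\sqrt2$ in the Gaussian class and $0<\alpha\le\lambda/2$ in the Ising class.

This assumption is in force throughout. For larger $\alpha$, the Gaussian class contains only disjoint unions of cliques, since positive definiteness forbids an induced three-node path. The Ising class then contains only matchings.

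### 2.2 Problem Statement

An active learner repeatedly chooses a nonempty set $S_t\subseteq[p]$, using its past observations and its own randomness. It then sees the coordinates $S_t$ of a fresh sample from $P$. It has *budget* $n$ if $\sum_t|S_t|\le np$ on every run. At the end, it outputs a graph $\hat G$. A passive learner takes $\lfloor n\rfloor$ complete samples.

**Definition 1.** For $0<\delta\le\frac12$, let $n_{\rm active}(\delta)$ be the infimum of the budgets with which some active learner has $\Pr_P(\hat G\ne G(P))\le\delta$ for every $P$ in the class. The optimal error exponent is
$$K_{\rm active}=\liminf_{n\to\infty}-\frac1n\log\ \inf_{\text{learners}}\ \sup_P\ \Pr\nolimits_P(\hat G\ne G(P)).$$
Define $n_{\rm passive}(\delta)$ and $K_{\rm passive}$ in the same way.

We write $L=\log(p/\delta)$.

## 3 Structure Learning Algorithms and Main Results

### 3.1 Passive Structure Learning

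The following bounds serve only as benchmarks.

**Proposition 1.**

(a) In the Gaussian class, $K_{\rm passive}\le\log\cosh(z/2)$.

(b) In either class, if $p\to\infty$ and $\alpha\to0$, then $n_{\rm passive}(\delta)\ge(1-o(1))\,2(1+\sqrt2)^2\sigma^2\alpha^{-2}\log p$.

### 3.2 Active Structure Learning Algorithm

Active-PLANE has an integer parameter $m$ and a small parameter $\varepsilon>0$. Put
$$a=\frac{\log p+\varepsilon L}{m},\qquad \ell=\frac{(1+\varepsilon)L}{m},\qquad k_0=6d+3 .$$
Note that $a\le\ell$.

#### 3.2.1 Global learning phase

Take $m$ complete samples. For a node set $U$, let $Q_U$ be the empirical law of $X_U$ in the Ising case. In the Gaussian case, let it be the centered Gaussian law with the empirical second moments of $X_U$. Write $D_P(U)=D(Q_U\|P_U)$.

**Definition 2 (Plausible model).** A model $P'$ in the class is *plausible* if
$$D_{P'}\big(B_{P'}[A]\big)\le\ell+(|A|-1)\,a\qquad\text{whenever }1\le|A|\le k_0 .$$

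By data processing, the same bound then holds for every subset of $B_{P'}[A]$.

#### 3.2.2 Local refinement phase

Let $Y$ be the set of nodes whose neighborhoods differ between two plausible models. If $Y$ is empty, output the common graph. Otherwise, let $S=N_{P'}[Y]$ for a plausible $P'$. This set does not depend on $P'$, because plausible graphs differ only on pairs inside $Y$.

Take $m'=\lfloor\varepsilon mp/|S|\rfloor$ new samples of $X_S$, and form $Q'_U$ from them as above. Output the graph of a plausible $P'$ such that
$$D(Q'_U\|P'_U)\le\varepsilon\ell\qquad\text{for all }U\subseteq S\text{ with }|U|\le k_0. \tag{2}$$
If either phase leaves no model, output any graph. The budget is at most $(1+\varepsilon)m$ on every run.

### 3.3 The Main Results

Let $n_*$ be the unique positive solution of
$$\psi\Big(\frac{\log p}{n_*}\Big)+\psi\Big(\frac{\log(p/\delta)}{n_*}\Big)=z. \tag{3}$$

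**Theorem 1 (Gaussian models).** For every $d$ there is a constant $C_d$ such that, as $p\to\infty$, uniformly in $\alpha$ and $\delta$,
$$(1-o(1))\,n_*\ \le\ n_{\rm active}(\delta)\ \le\ (1+o(1))\max\{n_*,\,C_d\log p\}.$$

**Corollary 1.**

(a) If $\log\cosh(z/2)\le1/C_d$, then $n_{\rm active}(\delta)=(1+o(1))n_*$ for all $\delta$. For fixed $\delta$, this is $(1+o(1))\log p/\log\cosh(z/2)$.

(b) For every $d$ and every $\alpha\le 1/\sqrt2$,
$$\lim_{p\to\infty}K_{\rm active}=\log\cosh z=-\tfrac12\log(1-\alpha^2).$$

*Proof.* Equation (3) gives $\log p\le n_*\log\cosh(z/2)\le L$, which proves (a). For fixed $p$, it gives $n_*\sim\log(1/\delta)/\log\cosh z$ as $\delta\to0$. Part (b) now follows from the uniformity in $\delta$. ∎

**Remark 1.** The term $C_d\log p$ cannot be dropped. For fixed $\alpha$ and $\delta$, the clique ensemble of [14] gives a lower bound of order $(d/\log d)\log p$, which exceeds $n_*$ when $d$ is large.

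For Ising models, let $\mathcal E$ be the set of two-node laws proportional to $e^{\theta xy+h_1x+h_2y}$ with $|\theta|\ge\alpha$ and $|\theta|+|h_i|\le\lambda$ for $i=1,2$. Let $\Pi$ be the set of product laws on $\{\pm1\}^2$. Define
$$K(\lambda,\alpha)=\min_{q\in\mathcal E,\ q'\in\Pi}\ \min\{D(q\|q'),\,D(q'\|q)\}>0. \tag{4}$$

**Theorem 2 (Ising models).** Fix $d$ and $\lambda$, and let $p\to\infty$.

(a) If $\alpha$ is fixed and $\log(1/\delta)/\log p\to\infty$, then
$$n_{\rm active}(\delta)=(1+o(1))\,\frac{\log(1/\delta)}{K(\lambda,\alpha)} .$$
In particular, $K_{\rm active}\to K(\lambda,\alpha)$.

(b) If $\alpha\to0$, then, uniformly in $\delta$,
$$n_{\rm active}(\delta)=(1+o(1))\,\frac{2\cosh^4\lambda}{\alpha^2}\Big(\sqrt{\log p}+\sqrt{\log(p/\delta)}\Big)^2 .$$

## 4 Numerical Values

The table evaluates Corollary 1(b) and Proposition 1(a).

| $\alpha$ | 0.1 | 0.3 | 0.5 | $1/\sqrt2$ |
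|---|---|---|---|---|
| Limit of $K_{\rm active}$ | 0.005025 | 0.04716 | 0.1438 | 0.3466 |
| Upper bound on $K_{\rm passive}$ | 0.001258 | 0.01193 | 0.03725 | 0.09411 |
| Ratio | 3.99 | 3.95 | 3.86 | 3.68 |

With $x=\log\cosh(z/2)$, the ratio is $\log(2e^{2x}-1)/x$. It decreases in $x$ by concavity of the numerator, so it always exceeds $3.68$.

Activity also helps at a fixed confidence level. As $\alpha\to0$, the active threshold in either class is $8\sigma^2\alpha^{-2}\log p$. By Proposition 1(b), a passive learner asymptotically needs at least $(1+\sqrt2)^2/4>1.45$ times this budget.

## 5 Proof Overview

We argue along arbitrary sequences of parameters with $p\to\infty$, which gives the stated uniformity. Implied constants may depend on $d$ and $\lambda$, and on $\alpha$ in the setting of Theorem 2(a). The parameter $\varepsilon$ is fixed before $p$ tends to infinity.

### 5.1 Preliminaries

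For $H\subseteq U$, define the conditional divergence
$$D_P(H\mid U)=D_P(U)-D_P(U\setminus H).$$
It lies in $[0,D_P(U)]$ and increases with $H$.

If $N_P[H]\subseteq U_0\subseteq U$, then under $P$ the conditional laws of $X_H$ given $X_{U_0\setminus H}$ and given $X_{U\setminus H}$ agree. Hence
$$D_P(H\mid U)-D_P(H\mid U_0)=I_Q\big(X_H;X_{U\setminus U_0}\mid X_{U_0\setminus H}\big)\ge0, \tag{5}$$
where $I_Q$ is mutual information under $Q_U$.

**Lemma 1.** Fix $\eta\in(0,1)$ and a bound on $|U|$. Let the samples come from $P$, and let $U\supseteq N_P[H]$. For large $m$, conditionally on all samples of the nodes outside $H$,
$$\Pr\big(mD_P(H\mid U)\ge x\big)\le Ce^{-(1-\eta)x},$$
where $C$ depends only on $\eta$ and the bound on $|U|$. In particular, this probability is at most $e^{-x+o(L)}$ when $x=O(L)$.

For the true model $P$, put
$$\Delta(i,A)=D_P\big(N_P[i]\ \big|\ B_P[\{i\}\cup A]\big).$$
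By the monotonicity above,
$$D_P(H\mid U)\le\Delta(i,A)\qquad\text{if }H\subseteq N_P[i]\text{ and }N_P[H]\subseteq U\subseteq B_P[\{i\}\cup A]. \tag{6}$$

**Definition 3 (Exceptional and typical nodes).** A node $w$ is *exceptional* if $\Delta(w,A)>(|A|+2)a$ for some $A$ with $|A|\le k_0$. Let $J$ be the set of exceptional nodes. A node $i$ is *typical* if
$$\Delta(i,A\cup J)\le\max\{|A|,\varepsilon\}\,a\qquad\text{whenever }|A|\le k_0 .$$

**Lemma 2.** With probability $1-o(\delta)$, the true model is plausible and at most $p/\log p$ nodes are not typical.

For a Gaussian law $P$ and a pair $e$ of its coordinates, let $z_e(P)$ be $\operatorname{artanh}$ of the partial correlation of $e$ given the other coordinates.

**Lemma 3.** The following hold for Gaussian laws.

(a) If $q$ and $q'$ are laws on the pair $e$, then $D(q\|q')\ge\log\cosh(z_e(q)-z_e(q'))$.

(b) If $e=\{i,j\}\notin G(P)$ and $U\supseteq N_P[i]\cup\{j\}$, then $|z_e(Q_U)|\le\psi(D_P(i\mid U))$.

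(c) If $N_P[e]\subseteq U_0\subseteq U$, then $|z_e(Q_U)-z_e(Q_{U_0})|\le D_P(e\mid U)-D_P(e\mid U_0)$.

(d) If, in (c), $D_P(e\mid U_0)\le x$ and $D_P(e\mid U)\le x+y$, then $|z_e(Q_U)-z_e(P)|\le\psi(x)+y$.

The next two lemmas are deterministic. They show that the global phase settles every typical node.

**Lemma 4.** There is $a_0>0$, depending only on $d$, with the following property in the Gaussian class. Suppose that $a\le a_0$, $\varepsilon\le1/100$, and $\psi(a)+\psi(\ell)<z$. If the true model $P$ is plausible and $i$ is typical, then $N_{P'}[i]=N_P[i]$ for every plausible $P'$.

**Lemma 5.** In either part of Theorem 2, let $n_\circ$ be the expression that multiplies $1+o(1)$. Fix $\zeta>0$ and let $m=\lceil(1+\zeta)n_\circ\rceil$. Take $\varepsilon$ small enough and then $p$ large enough. If $P$ is plausible and $i$ is typical, then $N_{P'}[i]=N_P[i]$ for every plausible $P'$.

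For the converse, let $q$ and $q'$ be exchangeable two-node laws with marginals $\nu$ and $\nu'$. They may depend on $p$. Put
$$D_0=D(q\|\nu\otimes\nu),\qquad D_1=D(q\|q').$$
For a matching $M$, let $P_M$ be the product of $q'$ on each edge of $M$ and $\nu$ on each unmatched node.

**Lemma 6.** Suppose that:

1. every $P_M$ belongs to the class and has graph $M$;
2. $D(\nu\|\nu')\le D_1/2$;
3. $\chi^2(q\|\nu\otimes\nu)$ and $\operatorname{Var}_q\log\frac{q}{\nu\otimes\nu}$ are $O(D_0)$, while $\operatorname{Var}_q\log\frac q{q'}$ and $\operatorname{Var}_\nu\log\frac\nu{\nu'}$ are $O(D_1)$.

Then
$$n_{\rm active}(\delta)\ge(1-o(1))\min\Big\{\frac{\log p}{D_0},\frac L{D_1}\Big\},\qquad n_{\rm passive}(\delta)\ge(1-o(1))\min\Big\{\frac{2\log p}{D_0},\frac L{D_1}\Big\}.$$

**Lemma 7.** There are two-node Ising laws $q,q'$ of width at most $\lambda$, one in $\mathcal E$ and the other in $\Pi$, such that $D(q\|q')=K(\lambda,\alpha)$ and their marginals satisfy $D(q_i\|q'_i)\le K(\lambda,\alpha)/2$ for $i=1,2$.

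### 5.2 Proof of Theorems 1 and 2: Achievability

Fix $\zeta>0$. In the Ising class, choose $m$ and $\varepsilon$ as in Lemma 5. In the Gaussian class, put $C_d=2/a_0$ and
$$m=\big\lceil\max\{(1+\zeta)n_*,\,C_d\log p\}\big\rceil.$$
Since $L/m\le\log\cosh z<1$, we have $a\le a_0$ for small $\varepsilon$. Subadditivity of $\psi$, together with (1) and (3), gives
$$\psi(a)+\psi(\ell)\le\psi\Big(\frac{\log p}{n_*}\Big)+\Big(\sqrt\varepsilon+\sqrt{\tfrac{1+\varepsilon}{1+\zeta}}\Big)\psi\Big(\frac L{n_*}\Big)<z$$
for small $\varepsilon$. Thus Lemma 4 applies.

On the event of Lemma 2, the set $Y$ contains no typical node, so $|S|\le(d+1)p/\log p$. If $Y$ is empty, the output is correct. Otherwise, $m'\varepsilon\ell/L\to\infty$. By Lemma 1 with $H=U$, applied to the marginal law $P_U$, and a union bound, the true model satisfies (2) with probability $1-o(\delta)$.

Suppose that a plausible $P'$ also satisfies (2), and that $e\in G(P)\triangle G(P')$. Then $U=N_P[e]\cup N_{P'}[e]$ lies in $S$ and has at most $k_0$ nodes.

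* In the Gaussian class, Lemma 3(d) gives $z\le2\psi(\varepsilon\ell)\le2\sqrt\varepsilon\,z$.
* In the Ising class, $\ell=O(\alpha^2)$, so Pinsker's inequality puts $P_U$ and $P'_U$ within $O(\sqrt\varepsilon\,\alpha)$ of each other. Their probabilities are bounded below, and $4\theta_e$ is a log odds ratio. Hence $\alpha=O(\sqrt\varepsilon\,\alpha)$.

Both conclusions are false for small $\varepsilon$. The error probability is therefore $o(\delta)$, with budget $(1+\varepsilon)m$. Since $\zeta$ and $\varepsilon$ can be arbitrarily small, the upper bounds follow. ∎

### 5.3 Proof of Theorems 1 and 2: Converse

**Theorem 1.** Let $0<t\le2z/3$ and $r=\tanh t$. Let $q$ be centered with unit variances and correlation $r$. Let $q'$ be centered with precision matrix
$$\frac1{1-\alpha r}\begin{pmatrix}1&-\alpha\\-\alpha&1\end{pmatrix}.$$
Direct computation gives $D_0=\log\cosh t$ and $D_1=\log\cosh(z-t)$.

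With $u=\tanh(z-t)\le\alpha$, the variance of $\nu'$ is $1/(1-\alpha u)$. Since $\alpha^2\le\frac12$,
$$2D(\nu\|\nu')=-\alpha u-\log(1-\alpha u)\le\frac{\alpha^2u^2}{2(1-\alpha u)}\le\frac{u^2}2\le D_1 .$$
Also, $\chi^2(q\|\nu\otimes\nu)=r^2/(1-r^2)$. The log-likelihood ratios in condition 3 are quadratic polynomials, with coefficients $O(r)$ for the first and $O(\alpha)$ for the other two. Since $D_0\asymp r^2$ and $D_1\asymp\alpha^2$, Lemma 6 applies.

Take $t=\psi((\log p)/n_*)\le z/2$. By (3), $(\log p)/D_0=L/D_1=n_*$, which is the required bound.

**Theorem 2(b).** Fix $0<\lambda'<\lambda$. Let $\nu(x)\propto e^{\lambda'x}$, and let $\varphi(x)$ be $x$ standardized under $\nu$. For small $s$, the law
$$q_s(x,y)=\nu(x)\nu(y)\big(1+s\varphi(x)\varphi(y)\big)$$
has marginals $\nu$, coupling $s\cosh^2\lambda'+O(s^2)$, and fields $\lambda'+O(s)$.

Choose $s$ so that the coupling is $\alpha$. Take $q'=q_s$ and $q=q_{\tau s}$, with $0<\tau\le2/3$. Then $D_0\sim\tau^2s^2/2$ and $D_1\sim(1-\tau)^2s^2/2$. Since $\varphi$ is bounded and $\nu'=\nu$, the conditions of Lemma 6 hold for small $\alpha$. Take $\tau=\sqrt{\log p}/(\sqrt{\log p}+\sqrt L)$, and finally let $\lambda'\uparrow\lambda$.

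**Theorem 2(a).** Take $q,q'$ from Lemma 7, and write $K=K(\lambda,\alpha)$. Let $P_0$ consist of $k=\lfloor p/2\rfloor$ independent copies of $q$, with one isolated uniform node if $p$ is odd. Let $P_j$ replace the $j$th copy by $q'$.

Lemma 7 gives $\sum_jD((P_0)_S\|(P_j)_S)\le|S|K/2$ for every $S$. By the chain rule, there is a $j$ for which the divergence between the laws of the transcript under $P_0$ and $P_j$ is at most $npK/(2k)$. Data processing for the event $\{\hat G=G(P_0)\}$ gives
$$npK/(2k)\ge(1-\delta)\log(1/\delta)-\log2,$$
as required. ∎

**Proof of Proposition 1.** Take $t=z/2$ in the Gaussian construction. The Chernoff information between $\nu\otimes\nu$ and $q'$ is at most $\max\{D_0,D_1\}=\log\cosh(z/2)$. Chernoff information is the optimal exponent of the larger error probability in a passive test between two laws [5], so (a) follows. For (b), use the passive bound of Lemma 6 with $t/z$, or $\tau$, equal to $\sqrt2/(1+\sqrt2)$. ∎

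## 6 Concluding Remarks and Future Work

In the regimes covered here, the worst-case cost of actively learning a bounded-degree graph is determined by a two-node problem. Cycles, strong dependence, and poor conditioning add nothing to the leading term. More than two rounds of sampling subtract nothing from it.

Our results do not determine the Gaussian constant when $n_*<C_d\log p$, where larger subgraphs such as cliques can matter. They also leave open the Ising tradeoff for fixed $\alpha$ and polynomially small $\delta$. Our converses use disconnected graphs, so smaller classes of connected graphs need separate arguments. Finally, it would be valuable to attain these constants with a practical algorithm.

## 7 Appendices

### 7.1 Proof of Lemma 1

Put $t=1-\eta$. By Markov's inequality, it suffices to bound the conditional expectation of $e^{tmD_P(H\mid U)}$. The argument applies to every nondegenerate centered Gaussian law and every positive binary law. In particular, it applies to a marginal $P_U$ with $H=U$.

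*Binary case.* Agrawal [1] proved that the empirical law $\hat\mu$ of $r$ independent samples from a law $\mu$ on $k$ points satisfies
$$\mathbb E\,e^{trD(\hat\mu\|\mu)}\le(1-t)^{-(k-1)}\qquad(0\le t<1).$$
Group the samples by the value of $X_{U\setminus H}$. Conditionally, $mD_P(H\mid U)$ is a sum of at most $2^{|U\setminus H|}$ independent terms of this form, with $k=2^{|H|}$.

*Gaussian case.* Reveal the nodes of $H$ one at a time. Each follows a Gaussian linear regression on $U\setminus H$ and the nodes already revealed. If there are $s$ regressors, its contribution to $mD_P(H\mid U)$ in the chain rule is
$$\tfrac12V+\tfrac12\big(W-m-m\log(W/m)\big).$$
Here $V\sim\chi^2_s$ and $W\sim\chi^2_{m-s}$ are independent, given everything revealed earlier.

The first term has exponential moment $(1-t)^{-s/2}$ at $t$. With $h=m/2$, the second has exponential moment
$$\Big(\frac he\Big)^{th}(1-t)^{-(1-t)h+s/2}\,\frac{\Gamma((1-t)h-s/2)}{\Gamma(h-s/2)},$$
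which tends to $(1-t)^{-1/2}$ by Stirling's formula. Multiplying over $H$ completes the proof. ∎

### 7.2 Proof of Lemma 2

For $|A|=k$, the plausibility threshold satisfies
$$m(\ell+(k-1)a)=k\log p+\log(1/\delta)+k\varepsilon L.$$
Lemma 1 and a union bound over at most $p^k$ sets show that $P$ is plausible with probability $1-o(\delta)$.

We use the next observation twice. Suppose that each node $i$ in some collection has a set $A_i$ of bounded size, and put $U_i=B_P[\{i\}\cup A_i]$. Call a subcollection *separated* if $N_P[i']\cap U_i=\emptyset$ for all distinct $i,i'$ in it.

Each $U_i$ meets boundedly many sets $N_P[i']$. The graph of conflicts therefore has bounded average degree, and Turán's theorem gives a separated subcollection containing a constant fraction of the nodes.

Now fix a separated collection and its sets $A_i$. Condition on the samples outside $\bigcup_iN_P[i]$. By the Markov property, the variables $\Delta(i,A_i)$ become independent. Hence, for thresholds with $mx_i=O(L)$, Lemma 1 gives
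$$\Pr\big(\Delta(i,A_i)>x_i\text{ for all }i\big)\le\prod_ie^{-mx_i+o(L)} . \tag{7}$$

*Exceptional nodes.* Let $r=\lceil2/\varepsilon\rceil$. By (7), the probability that there are $r$ exceptional nodes, separated with respect to their witnessing sets, is at most
$$\Big(\sum_{k=0}^{k_0}p^{k+1}e^{-(k+2)(\log p+\varepsilon L)+o(L)}\Big)^r\le e^{-r\varepsilon L}=o(\delta).$$
Thus $|J|\le C_1$ with probability $1-o(\delta)$, where $C_1$ depends only on $d$ and $\varepsilon$.

*Typical nodes.* Suppose that $|J|\le C_1$ and more than $p/\log p$ nodes are not typical. Then $r=\lceil cp/\log p\rceil$ of them are separated with respect to their sets $A\cup J$, for some $c=c(d,\varepsilon)>0$.

Take a union bound over the value of $J$, these $r$ nodes, and their sets $A$. Since $\binom pr\le(ep/r)^r=e^{r\,o(L)}$, the probability is at most
$$(p+1)^{C_1}\Big(\sum_{k=0}^{k_0}p^ke^{-\max\{k,\varepsilon\}(\log p+\varepsilon L)+o(L)}\Big)^r\le(p+1)^{C_1}e^{-r\varepsilon^2L/2}=o(\delta).\qquad∎$$

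### 7.3 Proof of Lemma 3

(a) Unequal means only increase the divergence, so take both laws centered. Rescale so that $q$ has unit variances. Let $r,r'$ be the two correlations, and let $b_1^2,b_2^2$, with $b_i>0$, be the diagonal entries of the precision matrix of $q'$. With $w=b_1b_2$,
$$\begin{aligned}D(q\|q')&=\tfrac12(b_1^2+b_2^2)-rr'w-1-\log w-\tfrac12\log\big((1-r^2)(1-r'^2)\big)\\&\ge\log\frac{1-rr'}{\sqrt{(1-r^2)(1-r'^2)}}.\end{aligned}$$
Here we used $b_1^2+b_2^2\ge2w$ and minimized over $w$. The last expression is $\log\cosh(z_e(q)-z_e(q'))$.

(b) Apply (5) with $U_0=U\setminus\{j\}$. It gives
$$D_P(i\mid U)\ge I_Q(X_i;X_j\mid X_{U\setminus e})=\log\cosh z_e(Q_U).$$

(c) Let $\Sigma_0\succeq\Sigma_1$ be the conditional covariances of $X_e$ under $Q_U$, given $X_{U_0\setminus e}$ and $X_{U\setminus e}$ respectively. Write the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ as $e^{-\mu_1},e^{-\mu_2}$, with $\mu_1,\mu_2\ge0$. By (5), the right side of (c) is $(\mu_1+\mu_2)/2$. Rescaling does not change a correlation, so (a) gives
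$$\log\cosh\big(z_e(Q_U)-z_e(Q_{U_0})\big)\le\min_{c>0}D\big(\mathcal N(0,c\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)=\log\cosh\frac{\mu_1-\mu_2}2 .$$
Now use $|\mu_1-\mu_2|\le\mu_1+\mu_2$.

(d) Put $x_0=D_P(e\mid U_0)$. Applying (a) to the conditional laws gives $|z_e(Q_{U_0})-z_e(P)|\le\psi(x_0)$. By (c), the total deviation is at most $\psi(x_0)-x_0+x+y$. This is at most $\psi(x)+y$, because $\psi(x)-x$ is increasing. ∎

### 7.4 Proof of Lemma 4

Write $G=G(P)$ and $G'=G(P')$. Implied constants in this proof depend only on $d$. We use Definition 3 through (6).

**Step 1: $G'$ contains every true edge at $i$.** Suppose that $e=\{i,j\}\in G\setminus G'$, and let $U=N_P[e]\cup N_{P'}[e]$. Typicality of $i$ and plausibility of $P'$ give
$$D_P(e\mid N_P[e])\le\varepsilon a,\qquad D_P(e\mid U)\le2da,$$
$$D_{P'}(e\mid N_{P'}[e])\le\ell+a,\qquad D_{P'}(e\mid U)\le\ell+a+2da.$$
Apply Lemma 3(d) to both models. Concavity and $a\le\ell$ give $\psi(\ell+a)-\psi(\ell)\le\psi(2a)-\psi(a)$. Hence, by (1),
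$$z\le\psi(\varepsilon a)+\psi(\ell+a)+4da\le\psi(\ell)+\big(\sqrt\varepsilon+\sqrt2-1+O(\sqrt a)\big)\psi(a).$$
For small $a_0$, this contradicts $\psi(a)+\psi(\ell)<z$.

For the rest of the proof, suppose that $e=\{i,j\}\in G'\setminus G$.

**Step 2: $N_{P'}[e]\subseteq N_P[e]\cup J$.** Suppose that a node $w$ violates this inclusion. The triple $T=\{i,j,w\}$ contains no edge of $G$. It contains two edges of $G'$, namely $e$ and an edge $f\ni w$, which share a node $v$. Put
$$V_0=N_{P'}[T]\subseteq B_{P'}[v],\qquad V=V_0\cup N_P[T].$$
Then $|V|\le k_0$, and plausibility gives
$$D_{P'}(V_0)\le\ell,\qquad D_{P'}(V)\le\ell+3da,\qquad D_P(V)\le k_0\ell. \tag{8}$$
We distinguish two cases, using a small constant $\alpha_0=\alpha_0(d)$.

*Case 1: $\alpha\le\alpha_0$.* Let $q$ and $q'$ be the centered Gaussian laws with the conditional covariances of $X_T$ given $X_{V_0\setminus T}$, under $Q$ and $P'$ respectively. By (8), $D(q\|q')\le\ell\le z^2/2$.

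For each pair $g\subset T$, we have $z_g(q)=z_g(Q_{V_0})$ and $z_g(q')=z_g(P')$. Apply Lemma 3(c) to $P'$ with $V_0\subseteq V$, and to $P$ with $N_P[g]\subseteq V$. By (8),
$$z_g(q)=z_g(Q_{N_P[g]})+O(z^2).$$
Since $i$ is typical and $w\notin J$, Lemma 3(b) now gives
$$|z_e(q)|\le\psi(a)+O(z^2),\qquad |z_g(q)|\le\psi(3a)+O(z^2)\quad\text{for }g\ni w.$$
We have $\psi(a)\le z/2$, so $\psi(3a)\le\frac{\sqrt3}2z+O(z^2)$. For small $\alpha_0$, it follows that
$$|z_e(q)-z_e(q')|\ge\psi(\ell)-O(z^2),\qquad|z_f(q)-z_f(q')|\ge z/10. \tag{9}$$

All three values $z_g(q)$ are $O(z)$. By Lemma 3(d), so are the values $z_g(q')$. Rescale the coordinates so that the precision matrix $\Theta_{q'}$ has unit diagonal. Then $\Theta_{q'}=I+O(z)$, and $D(q\|q')=O(z^2)$ implies $\Theta_q=I+O(z)$. The off-diagonal entries of each matrix are $-z_g+O(z^2)$.

Taylor expansion, (9), and $\psi(\ell)^2\ge2\ell$ therefore give
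$$\begin{aligned}D(q\|q')&=\tfrac14\|\Theta_q-\Theta_{q'}\|_F^2+O(z^3)\\&\ge\tfrac12\sum_{g\subset T}\big(z_g(q)-z_g(q')\big)^2-O(z^3)\ \ge\ \ell+\frac{z^2}{200}-O(z^3).\end{aligned}$$
For small $\alpha_0$, this contradicts $D(q\|q')\le\ell$. Fix such an $\alpha_0$.

*Case 2: $\alpha>\alpha_0$.* Define $q,q'$ as before, but condition on $X_{V\setminus T}$. By (8),
$$D(q\|q')\le\ell+3da\le\log\cosh z+3da. \tag{10}$$
Lemma 3(b), applied at $i$ and at $w$, shows that all partial correlations of $q$ are $O(\sqrt a)$. Its correlation matrix $\Gamma$ therefore satisfies $\Gamma\succeq(1-\kappa)I$ with $\kappa=O(\sqrt a)$.

Rescale so that $\Theta_{q'}$ has unit diagonal, and let $s_1,s_2,s_3$ be the variances of $q$. Since $\det\Gamma\le1$,
$$\begin{aligned}2D(q\|q')&\ge\sum_{k=1}^3\big((1-\kappa)s_k-1-\log s_k\big)-\log\det\Theta_{q'}\\&\ge3\log(1-\kappa)-\log\det\Theta_{q'} .\end{aligned}$$
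Take the Schur complement of the diagonal entry at $v$ in $\Theta_{q'}$. Both of its diagonal entries are at most $1-\alpha^2$, so $\det\Theta_{q'}\le(1-\alpha^2)^2$. Thus
$$D(q\|q')\ge2\log\cosh z-O(\sqrt a).$$
Since $\alpha>\alpha_0$, this contradicts (10) when $a_0$ is small.

**Step 3: the exact comparison.** Let $U=N_{P'}[e]$. Step 1 gives $U\supseteq N_P[i]$, and Step 2 gives $U\subseteq B_P[\{i,j\}\cup J]$. Typicality with $A=\{j\}$ and Lemma 3(b) imply $|z_e(Q_U)|\le\psi(a)$.

On the other hand, $U\subseteq B_{P'}[i]$, so $D_{P'}(U)\le\ell$. Lemma 3(d) implies $|z_e(Q_U)|\ge z-\psi(\ell)>\psi(a)$. This contradiction shows that $G'$ has no false edge at $i$. ∎

### 7.5 Proof of Lemma 5

Suppose that $e=\{i,j\}\in G(P)\triangle G(P')$, and let $U=N_P[e]\cup N_{P'}[e]$. Put $H=e$ if $e\in G(P)$, and $H=\{i\}$ otherwise. In both cases, $H\subseteq N_P[i]$. All probabilities of $P_U$ and $P'_U$ are at least $(1+e^{2\lambda})^{-|U|}$.

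**Setting of Theorem 2(a).** Write $K=K(\lambda,\alpha)$. For large $p$, we have $a=O(\varepsilon)$ and $\ell\le K/(1+\zeta)+O(\varepsilon)$.

Let $\tilde Q$ be the law on $U$ that draws $X_{U\setminus H}$ from $Q$ and then draws $X_H$ from its conditional law under $P$. Typicality gives
$$D(Q_U\|\tilde Q)=D_P(H\mid U)\le k_0a=O(\varepsilon).$$
Plausibility gives $D(Q_U\|P'_U)\le K/(1+\zeta)+O(\varepsilon)$. By Pinsker's inequality and uniform continuity of the divergence, $D(\tilde Q\|P'_U)<K$ for small $\varepsilon$.

Now condition on any value of $X_{U\setminus e}$ that has positive $\tilde Q$-probability. Conditioning preserves the width bound.

* If $e\in G(P)$, the law of $X_e$ lies in $\mathcal E$ under $\tilde Q$ and in $\Pi$ under $P'$.
* If $e\notin G(P)$, it lies in $\Pi$ under $\tilde Q$ and in $\mathcal E$ under $P'$.

The chain rule and (4) give $D(\tilde Q\|P'_U)\ge K$, a contradiction.

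**Setting of Theorem 2(b).** Here $\ell=O(\alpha^2)$, so $Q_U$ is within $O(\alpha)$ of both $P_U$ and $P'_U$. Consider the statistic
$$\hat\theta=\sum_yQ_{U\setminus e}(y)\,\frac14\sum_{x_i,x_j}x_ix_j\log Q_U(x_i,x_j,y).$$
With $P_U$ in place of $Q_U$, the inner expression equals $\theta_e(P)$ for every $y$. Taylor expansion gives
$$\hat\theta=\theta_e(P)+\mathbb E_Q\xi_P+O(\alpha^2),\qquad\xi_P=\frac{X_iX_j}{4P(X_e\mid X_{[p]\setminus e})}, \tag{11}$$
and the same holds for $P'$.

The function $\xi_P$ depends only on $N_P[e]$. Its conditional $P$-mean is zero given the nodes outside $e$. If $e\notin G(P)$, the same is true given the nodes other than $i$.

In particular, $\mathbb E_Q\xi_P$ and $\mathbb E_Q\xi_{P'}$ are $O(\alpha)$. One of the two couplings is zero, so (11) shows that both are $O(\alpha)$. A spin with field $h$ satisfies $\sum_x1/\Pr(x)=4\cosh^2h$. Hence
$$\mathbb E_P\xi_P^2\le\cosh^4\lambda+O(\alpha)=\sigma^2+O(\alpha),$$
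and likewise for $P'$.

Define $\tilde Q$ as in part (a), but on the set $U_0=N_P[e]$. Then $\mathbb E_{\tilde Q}\xi_P=0$. The laws $Q_{U_0}$ and $\tilde Q$ are within $O(\alpha)$ of $P_{U_0}$, so
$$\chi^2(Q_{U_0}\|\tilde Q)=(2+O(\alpha))\,D_P(H\mid U_0).$$
The Cauchy–Schwarz inequality gives
$$|\mathbb E_Q\xi_P|\le\sigma\sqrt{2D_P(H\mid N_P[e])}+O(\alpha^2).$$
In the same way, $|\mathbb E_Q\xi_{P'}|\le\sigma\sqrt{2D_{P'}(N_{P'}[e])}+O(\alpha^2)$.

If $e\notin G(P)$, these two divergences are at most $a$ and $\ell$. If $e\in G(P)$, they are at most $\varepsilon a$ and $\ell+a$. In either case, (11) and the choice of $m$ give
$$\alpha\le(1+\sqrt\varepsilon)\,\sigma\big(\sqrt{2a}+\sqrt{2\ell}\big)+O(\alpha^2)\le\frac{1+O(\sqrt\varepsilon)}{\sqrt{1+\zeta}}\,\alpha+O(\alpha^2).$$
This is false for small $\varepsilon$ and large $p$. ∎

### 7.6 Proof of Lemma 6

Fix $0<\varepsilon<1/3$. Suppose that, for infinitely many $p$, an active learner has error probability at most $\delta$ with budget
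$$n=(1-3\varepsilon)\min\{(\log p)/D_0,\ L/D_1\}.$$
In this proof, put $m=(1+\varepsilon)n$. Then
$$mD_0\le(1-2\varepsilon)\log p,\qquad mD_1\le(1-2\varepsilon)L. \tag{12}$$
Let $\mathbb P_M$ be the law of the transcript under $P_M$. Let $n_i$ be the number of queries that contain node $i$.

**Step 1: choosing the background.** Let $k=\lfloor p/\log p\rfloor$. For a matching $M'$ with $k+1$ edges, the events $\{\hat G=M'-e\}$, $e\in M'$, are disjoint errors. Averaging over $M'$ gives a matching $M$ with $k$ edges such that
$$\operatorname{avg}_e\mathbb P_{M+e}(\hat G=M)\le\frac{\delta}{k+1}=e^{-L+o(L)}. \tag{13}$$
Here and below, $e$ ranges over the pairs in the set $F$ of unmatched nodes, and $|F|=(1-o(1))p$.

**Step 2: planting a weak correlation.** For each $e$, define a process $W_e$ that starts at $1$. A query *updates* $e$ if all of the following hold:

* it contains $e$;
* fewer than $\lfloor m\rfloor$ earlier queries have updated $e$;
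* the current value of $W_e$ is at most $p^{1-\varepsilon}$.

An update multiplies $W_e$ by $\frac q{\nu\otimes\nu}(X_e)$.

Under $\mathbb P_M$, each $W_e$ is a martingale of mean one. Using its final value, define $\mathbb Q_e=W_e\,\mathbb P_M$. This is the law of the transcript when the queries that update $e$ are answered with $q$ on $e$.

For $e\ne f$, the product $W_eW_f$ is also a martingale. If the pairs share a node, condition on its value and use the fact that $q$ has marginals $\nu$. The final values of the $W_e$ are therefore uncorrelated.

Summing the second moments of the increments, and bounding one factor of $W_e$ by $p^{1-\varepsilon}$ before each update, gives
$$\mathbb E_MW_e^2\le1+p^{1-\varepsilon}\chi^2(q\|\nu\otimes\nu)\,\mathbb E_{\mathbb Q_e}[\text{number of updates of }e]=O(p^{1-\varepsilon}\log p).$$
Thus $\Lambda_i=\operatorname{avg}_{j\in F\setminus\{i\}}W_{\{i,j\}}$ satisfies $\mathbb E_M|\Lambda_i-1|=o(1)$, uniformly in $i$.

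**Step 3: the planted pair is often lightly sampled.** Put $\bar n_i=\min\{n_i,2m\}$. Then
$$\mathbf 1\{n_i+n_j\le2m\}\ge1-\frac{\bar n_i+\bar n_j}{2m}.$$
Since $\sum_in_i\le np$ and $|1-\bar n_i/m|\le1$,
$$\begin{aligned}\operatorname{avg}_{e=\{i,j\}}W_e\mathbf 1\{n_i+n_j\le2m\}&\ge\operatorname{avg}_i\Lambda_i\Big(1-\frac{\bar n_i}m\Big)\\&\ge1-\frac{np}{m|F|}-\operatorname{avg}_i|\Lambda_i-1|.\end{aligned}$$
Integrate over $\{\hat G=M\}$, which has $\mathbb P_M$-probability at least $\frac12$. For large $p$, this gives
$$\operatorname{avg}_{e=\{i,j\}}\mathbb Q_e\big(\hat G=M,\ n_i+n_j\le2m\big)\ge\varepsilon/4. \tag{14}$$

**Step 4: changing the planted pair into an edge.** Under $\mathbb Q_e$, the process $\log W_e$ has at most $m$ increments. Each has conditional mean $D_0$ and variance $O(D_0)$. By (12) and the martingale maximal inequality, $W_e$ ever exceeds $p^{1-\varepsilon}$ with probability $o(1)$.

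Remove this event from the event in (14), and call the result $\mathcal A_e$. On $\mathcal A_e$, at most $m$ queries contain $e$, and all of them update $e$. Hence, on $\mathcal A_e$, the law $\mathbb Q_e$ agrees with the transcript law $\mathbb Q'_e$ of the source that always uses $q$ on $e$.

Under $\mathbb Q'_e$, a query $S$ adds an increment to $\log(d\mathbb Q'_e/d\mathbb P_{M+e})$. By conditions 2 and 3, its conditional mean is at most $|S\cap e|D_1/2$ and its conditional variance is $O(|S\cap e|D_1)$.

Stop this sum just before a query would make $n_i+n_j$ exceed $2m$. By (12) and Chebyshev's inequality, the stopped sum exceeds $(1-\varepsilon)L$ with probability $o(1)$. On $\mathcal A_e$, it equals the full sum. Therefore
$$\mathbb P_{M+e}(\hat G=M)\ge e^{-(1-\varepsilon)L}\big(\mathbb Q_e(\mathcal A_e)-o(1)\big).$$
Averaging over $e$ and using (14) contradicts (13). Since $\varepsilon$ is arbitrary, the active bound follows.

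**Passive learners.** Here $n_i+n_j\le2m$ always holds, so (14) needs only $\mathbb E_M|\operatorname{avg}_eW_e-1|\to0$. This is an average of $\binom{|F|}2$ uncorrelated terms. The proof therefore applies with $2\log p$ in place of $\log p$ in the definition of $n$ and in (12), and with $p^{2(1-\varepsilon)}$ in place of $p^{1-\varepsilon}$. ∎

### 7.7 Proof of Lemma 7

The minimum in (4) is attained, by compactness and lower semicontinuity. Order a minimizing pair as $(q,q')$ so that $D(q\|q')=K$. Let $(\theta,h_1,h_2)$ be the parameters of its member in $\mathcal E$.

Suppose first that $q\in\mathcal E$. Then $q'$ is the product of the marginals of $q$. Each marginal is a mixture of conditional laws whose fields are at most $\lambda$ in magnitude, so $q'$ has width at most $\lambda$. Both marginal divergences are zero.

Suppose instead that $q=q_1\otimes q_2$, with means $\mu_1,\mu_2$. Minimality in each factor gives
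$$q_1(x)\propto e^{(h_1+\theta\mu_2)x},\qquad q_2(y)\propto e^{(h_2+\theta\mu_1)y}.$$
Thus $q$ has width at most $\lambda$, and $q_1(x)\ge u$ for both $x$, where $u=1/(1+e^{2\lambda})$. Moreover,
$$q'(x,y)=\frac1Z\,q_1(x)q_2(y)\,e^{\theta(x-\mu_1)(y-\mu_2)},\qquad K=\log Z,$$
where $Z$ is the normalizing constant.

Let $g(x)=\sum_yq_2(y)e^{\theta(x-\mu_1)(y-\mu_2)}$. Jensen's inequality gives $g\ge1$. Also,
$$Z=\mathbb E_{q_1}g,\qquad D(q_1\|q'_1)=\log Z-\mathbb E_{q_1}\log g.$$

To bound $Z$, evaluate (4) at the product law with both fields $\lambda$ and the law in $\mathcal E$ with parameters $(\alpha,\lambda-\alpha,\lambda-\alpha)$. The second is obtained from the first by multiplying the weight of $(-1,-1)$ by $e^{4\alpha}$ and normalizing. Hence $K\le\log(1+u^2e^{4\alpha})$.

Since $\alpha\le\lambda/2$, it follows that
$$g(x)-1\le\frac{Z-1}u\le ue^{4\alpha}\le1.$$
For $1\le g\le2$, we have $\log g\ge(g-1)/2$. Therefore $\mathbb E_{q_1}\log g\ge(Z-1)/2\ge K/2$, and so $D(q_1\|q'_1)\le K/2$. The same argument applies to the second marginal. ∎
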